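# POSTERIOR LAPLACE TRANSFORMS FOR COMPLETELY RANDOM FAILURE RATES UNDER INTERVAL CENSORING

Claude

*Autonomous unpublished manuscript*

Ammann (1985) found the posterior Laplace transform of a failure rate that is the sum of an increasing and a decreasing process with independent increments. His formula applies to exact and right-censored lifetimes and is a sum over the partitions of the failures. It is extended here to samples that also contain left-censored and interval-censored lifetimes, and the partition sum is replaced by a product of differential operators. For a fixed prior satisfying an exponential moment condition, and finite censoring intervals in a fixed bounded range, the transform given $n$ observations is obtained to relative error $\varepsilon$ in $(n+\log(1/\varepsilon))^{O(k)}$ arithmetic operations on integrals of the Lévy measures. Here $k$ is the treewidth of a graph formed by the censoring intervals, and $k\le2$ for current status, doubly censored and grouped data. For unrestricted intervals, approximation within $0.002$ is NP-hard for each prior in a class that includes gamma processes with constant parameters. For these priors the exponent cannot be lowered to $O(k^{1-a})$, $a>0$, unless the exponential time hypothesis fails.

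Bayesian nonparametric estimation * posterior Laplace transform * interval censoring * treewidth * proportional hazards

## 1. Introduction

A prior on absolutely continuous lifetime distributions can be specified through the failure rate. Dykstra and Laud (1981) used a gamma process for this purpose and obtained increasing failure rates. Ammann (1985) allowed general completely random measures and added a decreasing component. His Theorem 2.2 gives the joint posterior Laplace transform of the two components. It has two limitations: each lifetime must be observed exactly or censored on the right, and the formula has one term for every partition of the observed failures.

Lo and Weng (1989) and James (2005) extended the partition formula to general kernels, and Del Sole, Lijoi and Prünster (2026) developed a hierarchical version for competing risks. Ho (2006, 2007) reduced partitions to S-paths for monotone and bathtub failure rates. These are still exponentially numerous and are handled by Monte Carlo methods. Wang and Walker (2023) gave a recursion for the marginal likelihood of a Cox process driven by a Poisson process. All of these posterior formulas use a likelihood that is a product of failure rates times the exponential of a linear functional. Periodic inspection does not produce such a likelihood.

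For interval-censored data, Zhou (2004) gave an explicit Bayes estimate under a Dirichlet process prior, and Jongbloed, van der Meulen and Pang (2019) studied Bayesian estimation of a concave distribution function. The preprint *Linear extensions of interval orders* (2026) counts the orderings compatible with such data, by a recurrence on the intervals open at a given time, and relates this count to permanents. No polynomial bound or hardness result for Ammann's priors under left or interval censoring is known to the author.

The purpose of this paper is to remove the first limitation and to determine how far the second can then be removed. Several devices are borrowed. Latent Poisson counts for censoring intervals were used by Wang et al. (2016) and Zeng, Mao and Lin (2016). Exact inference by differentiating generating functions appears in Zaiser, Murawski and Ong (2023), and elimination along a tree of small sets in Lauritzen and Spiegelhalter (1988). The hardness proof starts from a problem of minimizing the number of violated linear equations, of the kind studied by Amaldi and Kann (1998).

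Section 2 gives the posterior Laplace transform for any of Ammann's priors and any mixture of exact and censored observations with finite, positive marginal likelihood. The formula is a series of nonnegative terms, which reduces to one term in the case he considered. Under an exponential moment condition, the truncation error has a bound that does not depend on how the observations are spaced. The partial sums are computed at a cost governed by treewidth.

Section 3 shows that some restriction on the intervals is needed unless P = NP. The result applies to every fixed prior whose Lévy measures satisfy a lower and an upper bound near time zero, including gamma priors of Dykstra and Laud.

Section 4 carries the results of Section 2 over to the proportional hazards model.

## 2. Completely random failure rates with interval-censored data

Let $T=[0,\infty)$, and let $Y_1,Y_2$ be independent completely random measures on $T$ without deterministic part. Their Lévy measures $Q_i(dv,dt)$ are such that $Y_1$ is locally finite and $Y_2$ is finite. The failure rate and the cumulative hazard are

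$$h(u)=Y_1[0,u]+Y_2(u,\infty),\qquad H(u)=\int(u-t)^+Y_1(dt)+\int(u\wedge t)\,Y_2(dt).$$

Write $\langle\phi,Y\rangle=\int\phi_1\,dY_1+\int\phi_2\,dY_2$ and

$$C(\phi)=Ee^{-\langle\phi,Y\rangle}=\exp\Big\{\sum_{i=1}^2\iint(e^{-v\phi_i(t)}-1)\,Q_i(dv,dt)\Big\}.$$

The sample consists of $n$ conditionally independent lifetimes under noninformative censoring. Of these, $m$ are observed at times $s_i>0$, and $d$ are known to lie in finite intervals $(L_j,R_j]$. The others are right-censored at times $w_l$. Left censoring is the case $L_j=0$. Assume $m+d\ge1$.

Put $\Delta_j=H(R_j)-H(L_j)$. Let $f_1(t)=\sum_u(u-t)^+$ and $f_2(t)=\sum_u(u\wedge t)$, where $u$ runs through the $s_i$, $w_l$ and $R_j$. The likelihood is

$$\mathcal L=e^{-\langle f,Y\rangle}\prod_{i=1}^m h(s_i)\prod_{j=1}^d(e^{\Delta_j}-1).\tag{2.1}$$

Throughout, $\xi=(\xi_1,\xi_2)$ is nonnegative, bounded and measurable, and $\xi_1$ has compact support. Set $Z(\xi)=E\mathcal Le^{-\langle\xi,Y\rangle}$, and suppose that $0<Z(0)<\infty$. The posterior Laplace transform is $\Psi(\xi)=Z(\xi)/Z(0)$.

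The multivariate Mecke equation (Last and Penrose (2017, Theorem 4.4)) gives

$$E\Big[e^{-\langle\phi,Y\rangle}\prod_{l=1}^Nh(u_l)\Big]=C(\phi)\sum_\pi\prod_{I\in\pi}\kappa_I(\phi),\tag{2.2}$$

where $\pi$ runs over the partitions of $\{1,\dots,N\}$ and

$$\kappa_I(\phi)=\iint_{t\le\min_Iu_l}v^{|I|}e^{-v\phi_1(t)}\,dQ_1+\iint_{t>\max_Iu_l}v^{|I|}e^{-v\phi_2(t)}\,dQ_2 .$$

When $d=0$, the choice $\phi=f+\xi$ yields Ammann's Theorem 2.2.

For general $d$, let $E^\xi$ denote expectation under the Lévy measures $Q_i^\xi=e^{-v(f_i+\xi_i)(t)}Q_i$. Comparison of Laplace transforms shows that this law has density $e^{-\langle f+\xi,Y\rangle}/C(f+\xi)$ with respect to the prior. Hence $Z(\xi)=\sum_{p\ge0}Z_p(\xi)$, where $Z_p(\xi)$ is $C(f+\xi)$ times the coefficient of $z^p$ in

$$S_\xi(z)=E^\xi\prod_ih(s_i)\prod_j(e^{z\Delta_j}-1).\tag{2.3}$$

The series below are formal, with coefficients in $[0,\infty]$ and $0\cdot\infty=0$. All rearrangements are therefore covered by Tonelli's theorem.

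To evaluate (2.3), let $0=t_0<t_1<\dots<t_K$ be the distinct values among $0$ and the $s_i,L_j,R_j$. The *cells* are $A_1=[0,t_1]$, $A_r=(t_{r-1},t_r]$ for $2\le r\le K$, and $A_{K+1}=(t_K,\infty)$. Put $V_r=Y_2(A_r)$. For $r\le K$, put $\ell_r=t_r-t_{r-1}$, $U_r=Y_1(A_r)$ and

$$W_r=\int_{A_r}(t_r-t)\,Y_1(dt)+\int_{A_r}(t-t_{r-1})\,Y_2(dt).$$

Variables belonging to different cells are independent. With $X_r=\sum_{l\le r}U_l$ and $X_r^*=\sum_{l>r}V_l$,

$$h(t_r)=X_r+X_r^*,\qquad H(t_r)-H(t_{r-1})=\ell_r(X_{r-1}+X_r^*)+W_r.\tag{2.4}$$

The moment series $M_r(a_1,a_2,a_3)=E^\xi e^{a_1U_r+a_2V_r+a_3W_r}$ equals

$$\exp\Big\{\iint_{t\in A_r}(e^{v[a_1+a_3(t_r-t)]}-1)\,dQ_1^\xi+\iint_{t\in A_r}(e^{v[a_2+a_3(t-t_{r-1})]}-1)\,dQ_2^\xi\Big\}.$$

Its coefficients are determined by the *cell integrals*

$$\iint_{t\in A_r}v^{i+l}(t_r-t)^l\,dQ_1^\xi,\qquad\iint_{t\in A_r}v^{i+l}(t-t_{r-1})^l\,dQ_2^\xi\tag{2.5}$$

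of order $i+l\ge1$. For $A_{K+1}$, only the second integral with $l=0$ is needed.

Next let $O_r$ be the set of distinct left endpoints of the intervals with $L_j\le t_r<R_j$, and put $\omega=\max_r|O_r|$. Take the product of those factors in (2.3) for which $s_i>t_r$ or $R_j>t_r$. In it, replace $X_r$ by an indeterminate $x$, and replace $H(t_r)-H(L)$ by an indeterminate $y_L$ for each $L\in O_r$. Call the result $\Pi_r(x,y)$. By (2.4), its coefficients depend only on the cells beyond $t_r$, and the coefficient of each power of $z$ is a polynomial in $x,y$. Define

$$\Phi_r=E^\xi\big[e^{\eta X_r^*}\Pi_r(x,y)\big],\qquad g_r(x,y)=x^{\#\{i:\,s_i=t_r\}}\prod_{j:\,R_j=t_r}(e^{zy_{L_j}}-1).$$

Let $\tilde\Pi_r(x,y)=g_r(x+X_r^*,y)\,\Pi_r(x,y)|_{y_{t_r}=0}$, where the restriction is omitted if $t_r\notin O_r$. Then (2.4) gives

$$\Pi_{r-1}(x,y)=\tilde\Pi_r\big(x+U_r,\ y+[\ell_rx+W_r+\ell_rX_r^*]\mathbf 1\big).$$

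Each step of this substitution is an operator on $\Phi_r$. Write $\partial=\sum_{L\in O_{r-1}}\partial/\partial y_L$. Inside the expectation, multiplication by $X_r^*$ is $\partial_\eta$. Thus $g_r(x+\partial_\eta,y)$ supplies the new factors, and $e^{\ell_r\partial_\eta\partial}$ adds $\ell_rX_r^*$ to every $y_L$. By independence of the cells, $M_r(\partial_x,\eta,\partial)$ adds $U_r$ to $x$, adds $W_r$ to every $y_L$, and changes $e^{\eta X_r^*}$ into $e^{\eta X_{r-1}^*}$. Finally $e^{\ell_rx\partial}$ adds $\ell_rx$ to every $y_L$. Therefore $\Phi_{r-1}=\mathcal T_r\Phi_r$, where

$$\mathcal T_r\Phi=e^{\ell_rx\partial}\,M_r(\partial_x,\eta,\partial)\,e^{\ell_r\partial_\eta\partial}\,g_r(x+\partial_\eta,y)\,\big(\Phi|_{y_{t_r}=0}\big).$$

Since $\Pi_K=1$ and $\Pi_0(0,0)$ is the whole product in (2.3), the following result is established.

**Theorem 2.1.** *If $0<Z(0)<\infty$, the joint posterior Laplace transform of $Y_1$ and $Y_2$ is*

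$$\Psi(\xi)=\frac{C(f+\xi)\,S_\xi(1)}{C(f)\,S_0(1)},$$

*where*

$$S_\xi(z)=\mathcal T_1\mathcal T_2\cdots\mathcal T_K\exp\Big\{\iint_{t>t_K}(e^{v\eta}-1)\,dQ_2^\xi\Big\}\bigg|_{x=0,\ y=0,\ \eta=0}.$$

*The series $S_\xi(z)$ has nonnegative coefficients. If $d=0$, it is a constant.*

The rate of convergence is considered next. Suppose that $EY_2(T)<\infty$, that $EY_1[0,u]<\infty$ for all $u$, and that $Q_i(dv,dt)=\nu_i(dv|t)\,\alpha_i(dt)$. Suppose also that, for some $c>0$ and $b\ge1$,

$$\int v^je^{cv}\,\nu_i(dv|t)\le(bj)^j\int v^j\,\nu_i(dv|t)<\infty\qquad\text{for all }j\ge1,\ t\in T,\ i=1,2.\tag{2.6}$$

These assumptions will together be called the *moment condition*. They make all the integrals (2.5) finite.

Inequality (2.6) holds with $b=2$ and $c=1/(2\sup\beta)$ for the densities $v^{-1-\sigma}e^{-v/\beta(t)}$, $0\le\sigma<1$, with bounded scale $\beta$. It also holds if $\nu_i$ does not depend on $t$ and $\int_{v>1}e^{2cv}\,d\nu_i<\infty$, because $v^j\le j!\,c^{-j}e^{cv}$ and $\int v^j\,d\nu_i\ge a^j\nu_i[a,\infty)$ for every $a>0$. It excludes stable processes.

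Let $d\ge1$, and put

$$\tau=\max_jR_j,\qquad\theta=c/\tau,\qquad N=m+d,\qquad\mu=EY_1[0,\tau]+EY_2(T).$$

Then $\theta H(\tau)=\langle\psi,Y\rangle$, where $0\le\psi_i\le c$ and $\psi_1$ vanishes beyond $\tau$. Take any $\phi\ge0$. The function $e^{cv}$ increases in $v$ and $e^{-v\phi_i(t)}$ does not, so their covariance under the probability measure proportional to $v^j\nu_i(dv|t)$ is nonpositive. By (2.6),

$$\kappa_I(\phi-\psi)\le(b|I|)^{|I|}\kappa_I(\phi).$$

The inequality $e^{v\psi_i}-1\le\psi_ive^{cv}$ and (2.6) with $j=1$ give $C(\phi-\psi)\le e^{bc\mu}C(\phi)$. Thus inserting $e^{\theta H(\tau)}$ into the expectation in (2.2) multiplies it by at most $e^{bc\mu}(bN)^N$, whatever the times $u_l$.

Now $e^{-H(L)}-e^{-H(R)}=\int_L^Rh(u)e^{-H(u)}\,du$. Hence $\mathcal Le^{-\langle\xi,Y\rangle}$ is an integral of functionals of the type in (2.2), each with $\phi\ge0$. It follows that

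$$E\big[e^{\theta H(\tau)}\mathcal Le^{-\langle\xi,Y\rangle}\big]\le e^{bc\mu}(bN)^NZ(\xi).\tag{2.7}$$

Set $\lambda=1+\theta/d$. For $\Delta\ge0$,

$$e^{\lambda\Delta}-1=\lambda\int_0^\Delta e^{\lambda u}\,du\le\lambda e^{(\lambda-1)\Delta}(e^\Delta-1).$$

Moreover $(\lambda-1)\sum_j\Delta_j\le\theta H(\tau)$. So (2.7) yields

$$\sum_{p>P}Z_p(\xi)\le\lambda^{-P}\sum_p\lambda^pZ_p(\xi)\le\lambda^{d-P}e^{bc\mu}(bN)^NZ(\xi).$$

Since $\log\lambda\ge(1+d\tau/c)^{-1}$, this gives the next theorem.

**Theorem 2.2.** *Assume the moment condition, and let $0<\varepsilon<1$. If $d\ge1$ and*

$$P\ge d+(1+d\tau/c)\big[bc\mu+N\log(bN)+\log(1/\varepsilon)\big],\tag{2.8}$$

*then, for every $\xi$,*

$$(1-\varepsilon)Z(\xi)\le\sum_{p\le P}Z_p(\xi)\le Z(\xi).$$

*If $d=0$, then $Z(\xi)=Z_0(\xi)$.*

It remains to compute the partial sums. Fix $P\ge d$ and put $D=m+P$. The coefficient of $z^p$ in (2.3) is the expectation of a form of degree $m+p$ in $Y$. A coefficient of $\eta^l$ in $\Phi_r$ has degree at least $l$, and the later operators cannot lower this degree. Thus powers of $\eta$ above $D$ may be discarded, as may powers of $z$ above $P$. The degree in $x,y$ is then at most $D$, so at most $(D+1)^{\omega+3}$ coefficients are retained.

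The series $M_r$ is a product of two series in two variables. Each of these, each of the two exponential operators, and each factor of $g_r$ can be applied with $O((D+1)^2)$ operations per coefficient. The coefficients of the two series follow from (2.5) in $O((D+1)^4)$ operations. Since $K\le2n$, the total is $O(n(D+1)^{\omega+5})$.

The number $\omega$ can be large even for simple patterns, such as nested intervals. A better bound is obtained by combining the cells in a different order.

The *censoring graph* has vertices $t_0,\dots,t_K,\infty$. It has an edge joining the ends of each cell, an edge $\{L_j,R_j\}$ for each $j$, and a loop at each $s_i$. A tree decomposition is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a subtree. Its width is the largest bag size minus one. The treewidth $k$ is the least possible width. The bags $\{t_{r-1},t_r\}\cup O_{r-1}$, with $t_{K+1}=\infty$, show that $k\le\omega+1$.

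A decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ (Korhonen (2021)). Root it, attach each edge of the graph as a leaf below a bag that contains it, and repeat bags until the tree is binary. For the set $\mathcal E$ of edges below a node, let $\operatorname{bd}\mathcal E$ be the set of vertices that meet both $\mathcal E$ and its complement. This set lies in the bag of the node, so it has at most $2k+2$ elements. After empty branches are removed and nodes with one child are suppressed, $O(n)$ nodes remain.

Call a union of consecutive cells a *piece*. Define its triple $(U,V,W)$ as for a cell, keeping only $V$ if the piece is unbounded. Two adjacent pieces of lengths $\ell',\ell''$, in that order, combine according to

$$(U,V,W)=(U'+U'',\ V'+V'',\ W'+W''+\ell''U'+\ell'V'').\tag{2.9}$$

The identities (2.4) hold for any division of $T$ into pieces.

Cut $T$ at $\operatorname{bd}\mathcal E$. Each of the $O(k)$ resulting pieces is either *inner*, with all its cells in $\mathcal E$, or *outer*, with none. An observation in $\mathcal E$ has no endpoint in the interior of an outer piece, since such an endpoint would belong to $\operatorname{bd}\mathcal E$. By (2.4), the product of the factors of (2.3) belonging to $\mathcal E$ therefore has the form

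$$\sum_{\mathbf j,p}\gamma_{\mathcal E}(\mathbf j,p)\,\mathrm{out}_{\mathcal E}^{\mathbf j}\,z^p.$$

Here $\mathrm{out}_{\mathcal E}$ lists the triples of the outer pieces, treated as indeterminates, and $\gamma_{\mathcal E}(\mathbf j,p)\ge0$ depends only on the cells in $\mathcal E$. Let $\mathrm{in}_{\mathcal E}$ list the triples of the inner pieces, and define

$$\Gamma_{\mathcal E}(\mathbf i,\mathbf j,p)=E^\xi\big[\mathrm{in}_{\mathcal E}^{\mathbf i}\,\gamma_{\mathcal E}(\mathbf j,p)\big].$$

At a leaf, these numbers are moments of one cell or coefficients of one factor. At the root, $\Gamma_{\mathcal E}(0,0,p)$ is the coefficient of $z^p$ in (2.3).

Suppose that $\mathcal E$ has children $\mathcal E_1,\mathcal E_2$. A vertex interior to an inner piece of one child has all its edges in that child, so it is not a boundary vertex of the other. A boundary vertex of a child that lies between two cells outside $\mathcal E$ belongs to $\operatorname{bd}\mathcal E$. Also $\operatorname{bd}\mathcal E\subset\operatorname{bd}\mathcal E_1\cup\operatorname{bd}\mathcal E_2$. Hence cutting $T$ at both boundaries produces exactly the inner pieces of $\mathcal E_1$, the inner pieces of $\mathcal E_2$, and the outer pieces of $\mathcal E$. By (2.9) there is an expansion with nonnegative, nonrandom coefficients $\chi$,

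$$\mathrm{in}_{\mathcal E}^{\mathbf i}\,\mathrm{out}_{\mathcal E_1}^{\mathbf j_1}\,\mathrm{out}_{\mathcal E_2}^{\mathbf j_2}=\sum_{\mathbf i_1,\mathbf i_2,\mathbf j}\chi(\mathbf i,\mathbf j_1,\mathbf j_2;\mathbf i_1,\mathbf i_2,\mathbf j)\,\mathrm{in}_{\mathcal E_1}^{\mathbf i_1}\,\mathrm{in}_{\mathcal E_2}^{\mathbf i_2}\,\mathrm{out}_{\mathcal E}^{\mathbf j}.$$

The cells of the two children are independent, so

$$\Gamma_{\mathcal E}(\mathbf i,\mathbf j,p)=\sum\chi(\mathbf i,\mathbf j_1,\mathbf j_2;\mathbf i_1,\mathbf i_2,\mathbf j)\,\Gamma_{\mathcal E_1}(\mathbf i_1,\mathbf j_1,p_1)\,\Gamma_{\mathcal E_2}(\mathbf i_2,\mathbf j_2,p-p_1),\tag{2.10}$$

where the sum is over $\mathbf i_1,\mathbf i_2,\mathbf j_1,\mathbf j_2,p_1$.

Degrees in $Y$ add in (2.10), and an entry with index $\mathbf i$ has degree at least $|\mathbf i|$. Only entries with $|\mathbf i|\le D$, $|\mathbf j|\le D$ and $p\le P$ can therefore contribute. There are $O(k)$ indices, so the expansion and the sum take $(D+2)^{O(k)}$ operations at each node.

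**Theorem 2.3.** *Let $P\ge d$ and $D=m+P$. Suppose that $C(f+\xi)$ and the cell integrals of order at most $D$ are finite and given. Then $\sum_{p\le P}Z_p(\xi)$ can be computed exactly in*

$$\min\big\{O(n(D+1)^{\omega+5}),\ n(D+2)^{O(k)}\big\}$$

*arithmetic operations, with no subtractions once the cell lengths are known. In particular, for a fixed prior satisfying the moment condition and for bounded $\tau$, the value $\Psi(\xi)$ is obtained to relative error $\varepsilon$ in $(n+\log(1/\varepsilon))^{O(k)}$ operations on such integrals. When $d=0$, the computation is exact and takes $O(n(m+1)^5)$ operations.*

For current status, doubly censored and grouped data, $\omega\le1$, and so $k\le2$. If any two finite intervals are nested or disjoint, the censoring graph is outerplanar, and again $k\le2$. Adding left-censored observations to such a sample leaves $k\le3$, since all the new edges meet the vertex $0$. The exponents are large, and no attempt has been made to optimize them.

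The Bayes estimates under squared error loss follow in the same way. The estimate of the survival probability at $u$ is $\Psi(\xi)$ with $\xi_1(t)=(u-t)^+$ and $\xi_2(t)=u\wedge t$. The estimate of the failure rate at $u>0$ is $E[h(u)\mathcal L]/Z(0)$. Its numerator is obtained by treating $u$ as one more $s_i$ while leaving $f$ unchanged. The proofs above apply with $m+1$ in place of $m$, and $k$ increases by at most one.

**Example.** Take the gamma priors

$$Q_1(dv,dt)=\alpha v^{-1}e^{-v/\beta}\,dv\,dt,\qquad Q_2(dv,dt)=\alpha'v^{-1}e^{-v/\beta'}I\{t\le1\}\,dv\,dt,$$

with $\alpha,\beta,\beta'>0$ and $\alpha'\ge0$. The moment condition holds. The first integral in (2.5) is

$$\alpha\,(i+l-1)!\int_{A_r}\frac{(t_r-t)^l\,dt}{[\beta^{-1}+f_1(t)+\xi_1(t)]^{i+l}},$$

and the second is similar. For piecewise linear $\xi$, these integrals and $\log C(f+\xi)$ are elementary. Thus Theorem 2.3 gives both Bayes estimates from current status data in polynomially many operations. Direct expansion of the product in (2.1) would produce $2^d$ terms of alternating sign.

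## 3. Crossing intervals

This section shows that the dependence on $k$ is nearly the best possible. Fix a prior for which there are $t^*,c_1,c_2>0$ such that

$$Q_1(dv,dt)\ge c_1\,dv\,dt\ \text{ on }[\tfrac1{10},3]\times[0,t^*],\qquad\iint_{t\in I}(v\wedge1)\,d(Q_1+Q_2)\le c_2|I|\tag{3.1}$$

for every interval $I\subset[0,t^*]$. The priors of the Example qualify, including those with $Q_2=0$.

The quantity to be estimated is the average $\bar h$ of $h$ over an interval $[t',t'+\delta]$. It equals $\langle\xi,Y\rangle$ for

$$\xi_1(t)=1\wedge\frac{(t'+\delta-t)^+}{\delta},\qquad\xi_2=1-\xi_1.\tag{3.2}$$

Data will be constructed for which the posterior of $\bar h$ decides a satisfiability problem. The data will force certain linear relations among values of $H$. Each violated equation of an auxiliary system will then require one more atom, which the prior makes improbable.

The following form of the PCP theorem is used (Dinur (2007), building on Ben-Sasson and Sudan (2008)). There are a constant $\gamma\in(0,1)$ and a polynomial-time map taking a 3-CNF formula of size $M_0$ to one with $M\le M_0(\log M_0)^{O(1)}$ clauses. Satisfiable formulas go to satisfiable formulas. In the other case, every assignment falsifies at least $\gamma M$ clauses of the image. By repeating clauses, $M$ may be taken large. All asymptotic statements below refer to $M\to\infty$, with constants depending only on $\gamma$ and the prior.

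*A system of equations.* Every equation will have the form

$$x_i-2x_j+x_l+e=0,\tag{3.3}$$

with real unknowns and a reference unknown $x_0=0$. The left side is its *residual*, and the equation is *violated* if the residual exceeds $0.01$ in absolute value. Four types are used:

- an average, $x_i-2x_j+x_l=0$;
- a complement, $x_i-2x_0+x_l-1=0$;
- the equation "$x_i=0$", written $x_i-2x_0+x_0=0$;
- the equation "$x_j=1$", written $x_0-2x_j+x_0+2=0$.

Take one unknown for each propositional variable, and one further unknown $x_*$. For each clause, introduce complements of its three variables, and let $a_1,a_2,a_3$ be the unknowns representing its literals. With new unknowns $y_1,y_2,y_3,z,z_1,\dots,z_4$, impose the six averages

$$2z_1=a_1+a_2,\quad2z_2=a_3+x_0,\quad2z=z_1+z_2,$$
$$2z_3=x_*+y_1,\quad2z_4=y_2+y_3,\quad2z=z_3+z_4.$$

Together they say that

$$a_1+a_2+a_3=x_*+y_1+y_2+y_3.\tag{3.4}$$

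Also impose both "$=0$" and "$=1$" on each of seven unknowns: the three variables of the clause, $y_1,y_2,y_3$, and $x_*$. This makes 23 equations per clause. Finally, add $M'=\lfloor\gamma M/2\rfloor$ copies of "$x_*=1$". There are $q_0=23M+M'$ equations in all. Let $\operatorname{viol}(x)$ count those violated by $x$.

Define an assignment $x^\circ$ as follows. In the satisfiable case, take a satisfying assignment and $x_*=1$. In the other case, take any Boolean assignment and $x_*=0$. In both cases choose Boolean $y$'s satisfying (3.4), and solve the complements and averages exactly. Then all values lie in $[0,1]$, and all residuals lie in $\{0,1,2\}$. The number $\operatorname{viol}(x^\circ)$ is $7M$ in the first case and $7M+M'$ in the second.

Call $x$ *incorrect* if $|x_*-x_*^\circ|>0.01$. Then

$$\operatorname{viol}(x)\ge\operatorname{viol}(x^\circ)+M'\qquad\text{for every incorrect }x.\tag{3.5}$$

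Indeed, each clause always contributes at least seven violations. In the satisfiable case, an incorrect $x$ also violates the $M'$ added equations.

In the other case, consider a clause contributing exactly seven. Its seven unknowns are within $0.01$ of Boolean values, and its complements and averages are not violated. Since $x$ is incorrect, $x_*$ rounds to $1$. After rounding, the two sides of (3.4) are integers that differ by at most $0.08+0.06+0.04<1$. So the rounded assignment satisfies the clause. At least $\gamma M\ge2M'$ clauses therefore contribute eight or more violations, which proves (3.5).

*Placement on the time axis.* Put

$$J=\lceil216/\gamma\rceil,\qquad q=Jq_0,\qquad A=q^{10},\qquad\delta=q^{-61J}.$$

For large $M$, $JM'\ge3q_0$. List $J$ copies of the system, all in the same unknowns, as equations $g=1,\dots,q$. Begin with "$x_*=0$" from the first copy. If equation $g$ belongs to copy number $r$, set $\lambda_g=1+(r-1)/J$.

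Let $o_g=A+6g$, and call the integers from $A+2$ to $A'=A+6q+4$ *sites*. If equation $g$ is (3.3), give the sites $o_g-1,o_g,o_g+1$ the labels $i,j,l$, and write $e_g$ for its constant. All other sites have label $0$. Denote the label of $u$ by $i(u)$. Define

$$B(u)=2u+\sum_g\lambda_g\big[(u-o_g+\tfrac32)^++(u-o_g-\tfrac32)^+\big].$$

On the sites, let $B^*=B$, except that $B^*(o_g)=B(o_g)-e_g/20$.

Suppose that a function equals a constant plus $B^*(u)+x_{i(u)}/10$ at every site. Its second differences at $o_g-2$, $o_g$ and $o_g+2$ are then

$$\frac{\lambda_g}2+\frac{x_i}{10},\qquad\frac{x_i-2x_j+x_l+e_g}{10},\qquad\frac{\lambda_g}2+\frac{x_l}{10}.\tag{3.6}$$

Now put $G(u)=H(\delta u)/\delta$. The formula for $H$ gives

$$|G(u-1)-2G(u)+G(u+1)|\le(Y_1+Y_2)\big((\delta(u-1),\delta(u+1))\big).\tag{3.7}$$

For $u=o_g-2,o_g,o_g+2$, the open intervals on the right form $3q$ disjoint *windows*. They lie in $[0,t^*]$ for large $M$.

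*The data.* Let $\Lambda=20Jq^5$. For each site $u$ that is not the first with its label, let $u'$ be the first, and put $b_u=B^*(u)-B^*(u')$. Then $1\le b_u=O(q^2)$, and $\Lambda b_u$ is an integer. Take a group of $\Lambda/\delta$ devices inspected at $\delta u'$ and $\delta u$. Of these, $2A\Lambda$ fail in $(0,\delta u']$, another $\Lambda b_u$ fail in $(\delta u',\delta u]$, and the rest survive past $\delta u$.

The whole sample has size polynomial in $M$ and can be listed in polynomial time. Its finite intervals have $O(M)$ distinct left endpoints, so $k\le\omega+1=O(M)$.

Let $\pi_1,\pi_2,\pi_3$ be the observed proportions in a group, and let $p_1,p_2,p_3$ be the corresponding probabilities under $h$. Up to a constant factor, the likelihood is

$$\mathcal L^*=\exp\Big\{-\frac\Lambda\delta\sum_u\mathrm{KL}_u\Big\}\le1,$$

where $\mathrm{KL}_u=\sum_i\pi_i\log(\pi_i/p_i)$. The standard bounds are

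$$\sum_i(\sqrt{\pi_i}-\sqrt{p_i})^2\le\mathrm{KL}_u\le\sum_i(\pi_i-p_i)^2/p_i.\tag{3.8}$$

*A lower bound for the marginal likelihood.* Put $n^\circ=2q+J\operatorname{viol}(x^\circ)\le3q$. There is a convex function

$$G^\circ(u)=2u+\sum_{r=1}^{n^\circ}v_r(u-u_r)^+,\qquad0.1\le v_r\le2.1,$$

which equals $B^*(u)+x^\circ_{i(u)}/10$ at every site, and whose knots lie in $(A,A')$ and are at least $1$ apart.

To construct it, interpolate the prescribed values linearly on $[o_g-1,o_g]$ and $[o_g,o_g+1]$. For each of the four types of equation, these two slopes differ from the slope of $B$ by at most $0.1$. A knot occurs at $o_g$ exactly when the residual is nonzero, and its size is $0.1$ or $0.2$. Extend the two segments outward until they meet the adjacent linear parts of $B$. At $o_g\pm1$, the vertical gap to be closed lies in $[\lambda_g/2,\lambda_g/2+0.1]$, and the difference of slopes lies in $[\lambda_g-0.1,\lambda_g+0.1]$. The intersections are thus between $0.4$ and $0.7$ beyond $o_g\pm1$, before the next sites. This gives the stated function.

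By (3.1), $Y_1$ is the sum of two independent parts. One is generated by a Poisson process of intensity $c_1\,dv\,dt$ on $[0.1,3]\times[0,\delta A']$. Call the other $Y_1'$. Put $\zeta=1/A$ and $V=Y_2(\delta A',\infty)$. Let $\Omega$ be the event that:

1. $V\le1$ and $(Y_1'+Y_2)[0,\delta A']\le\zeta$;
2. the Poisson process has one point in $[2-V,2-V+\zeta]\times[0,\delta]$, one in each box $[v_r,v_r+\zeta]\times[\delta u_r,\delta(u_r+\zeta)]$, and no others.

The probability that $V\le1$ is at least $\Pr(Y_2(T)\le1)$. This is positive, because $Y_2$ has no deterministic part. By (3.1) and Markov's inequality, the second requirement in 1 fails with probability at most $c_2\delta A'/\zeta=o(1)$. The two requirements are independent. Conditioning on $V$ in 2 gives

$$\Pr(\Omega)\ge c_3(c_1\delta\zeta^2)^{n^\circ+1}$$

for a constant $c_3>0$.

On $\Omega$, the first atom brings the slope of $G$ to $2+O(\zeta)$, so $G(A)=2A+O(1)$. Each later atom changes increments of $G$ on $[A,A']$ by the intended amount, up to $O(q\zeta)$. Therefore, for every group,

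$$G(u')=2A+O(q^2),\qquad G(u)-G(u')=b_u+O(q^2\zeta).$$

Since $1-e^{-H}=H+O(H^2)$ and $\delta A^2\le q^{-8}$,

$$p_1=\delta\,(2A+O(q^2)),\qquad p_2=\delta\,(b_u+O(q^{-8})).$$

By the upper bound in (3.8),

$$(\Lambda/\delta)\,\mathrm{KL}_u=O\big(\Lambda(q^4/A+q^{-16}+\delta q^4)\big)=O(1/q).$$

There are $O(q)$ groups, so $\mathcal L^*$ is bounded below by a positive constant on $\Omega$. Hence

$$E\mathcal L^*\ge c_4(c_1\delta\zeta^2)^{n^\circ+1}.\tag{3.9}$$

*Concentration of the posterior.* Suppose that $\mathcal L^*\ge e^{-q^2}$. The lower bound in (3.8) gives, in every group,

$$\big|\sqrt{p_i/\delta}-\sqrt{\pi_i/\delta}\big|\le q/\sqrt\Lambda=O(q^{-3/2}).$$

Thus $p_1=O(\delta A)$ and $p_2/\delta=b_u+O(q^{-1/2})$. It follows that $G(u)-G(u')=b_u+o(1)$, uniformly in $u$.

Define $x_i$ as ten times the value of $G-B^*$ at the first site with label $i$, minus ten times its value at the first site with label $0$. Then, uniformly over the sites,

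$$G(u)=\text{const}+B^*(u)+x_{i(u)}/10+o(1).\tag{3.10}$$

Call a window *heavy* if its $(Y_1+Y_2)$-mass is at least $1/(10J)$. By (3.6), (3.7) and (3.10), the middle window of every violated equation is heavy. Among the $J$ copies of an equation, the first expressions in (3.6) are spaced $1/(2J)$ apart. At most one of them has absolute value below $1/(4J)$, so at least $J-1$ of the left windows are heavy. The same is true of the right windows. If $x$ is incorrect, (3.5) shows that the number of heavy windows is at least

$$2q-2q_0+J\operatorname{viol}(x)\ge n^\circ+JM'-2q_0\ge n^\circ+q_0.$$

Under the prior, the windows are independent. By (3.1) and Markov's inequality, each is heavy with probability at most $20Jc_2\delta$. In view of (3.9), the posterior probability that $\mathcal L^*<e^{-q^2}$ or that $x$ is incorrect is at most

$$\frac{e^{-q^2}+2^{3q}(20Jc_2\delta)^{n^\circ+q_0}}{c_4(c_1\delta\zeta^2)^{n^\circ+1}}\le e^{-q^2+O(q\log q)}+e^{O(q)}\delta^{q_0-1}\zeta^{-6q-2}.$$

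Here $\delta^{q_0-1}\zeta^{-6q-2}=q^{-q+61J+20}$, so the bound tends to zero.

Take $t'=\delta(o_1-1)$ in (3.2). The first equation is "$x_*=0$" and $\lambda_1=1$, so (3.10) gives

$$\bar h=G(o_1)-G(o_1-1)=3-x_*/10+o(1).$$

With posterior probability tending to one, $\bar h\le2.902$ in the satisfiable case and $\bar h\ge2.998$ in the other. For large $M$, therefore, $\Psi(\xi)>0.0548$ in the first case and $\Psi(\xi)<0.05$ in the second. Either an approximation of $\Psi(\xi)$ within $0.002$ or a posterior draw of $\bar h$ separates the two cases.

Finally, the exponential time hypothesis implies that 3-CNF satisfiability cannot be decided in time $2^{o(M_0)}$ (Impagliazzo, Paturi and Zane (2001)). On the data just constructed, an input length raised to the power $O(k^{1-a})$ is $\exp\{O(M^{1-a}\log M)\}=2^{o(M_0)}$. This completes the proof of the following theorem.

**Theorem 3.1.** *Fix a prior satisfying (3.1). Let the input be a list of left-censored, interval-censored and right-censored observations with rational endpoints in $[0,t^*]$, together with rational $t',\delta$ defining $\xi$ by (3.2).*

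*(i) Computing $\Psi(\xi)$ with additive error at most $0.002$ is NP-hard.*

*(ii) Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm generates $\bar h$, rounded to two decimals, with a law that is always within total variation distance $1/4$ of its posterior law.*

*(iii) Under the exponential time hypothesis, there is no $a\in(0,1)$ for which the problem in (i) can be solved in time $(\text{input length})^{O(k^{1-a})}$.*

The priors of the Example satisfy the hypotheses of both Theorem 2.3 and Theorem 3.1. Theorem 3.1 concerns the worst case. It does not assert that every pattern of large treewidth is difficult, or that randomly generated inspection data are.

## 4. Proportional hazards

In the model of Cox (1972), each device has failure rate $\rho h$, where $\rho>0$ is determined by its covariates and a regression parameter. Fix that parameter. An exact failure then contributes $\rho h(s)e^{-\rho H(s)}$ to the likelihood, and a right-censored device contributes $e^{-\rho H(w)}$. The $j$th finite interval contributes

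$$e^{-\rho_jH(R_j)}(e^{\rho_j\Delta_j}-1).$$

Thus (2.1) retains its form. Each term of $f_1$ and $f_2$ is weighted by the multiplier of its device, $\Delta_j$ becomes $\rho_j\Delta_j$, and a constant factor appears. The censoring graph is unchanged, and both recursions apply.

The bound (2.7) also persists, because the contribution of an interval equals $\rho_j\int_{L_j}^{R_j}h(u)e^{-\rho_jH(u)}\,du$. With $\bar\rho=\sum_{j\le d}\rho_j$ and $\lambda=1+\theta/\bar\rho$,

$$(\lambda-1)\sum_j\rho_j\Delta_j\le\theta H(\tau).$$

The proof of Theorem 2.2 then goes through without further change.

**Theorem 4.1.** *For a fixed regression parameter, Theorems 2.1–2.3 hold under their respective hypotheses, with the following changes: $f$ is weighted as above, $e^{zy_{L_j}}$ is replaced by $e^{z\rho_jy_{L_j}}$ in $g_r$, and $d\tau/c$ is replaced by $\bar\rho\tau/c$ in (2.8). The bound $(n+\log(1/\varepsilon))^{O(k)}$ holds provided that the multipliers are bounded.*

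The marginal likelihood of the regression parameter is $C(f)S_0(1)$ times the product of the multipliers of the exact failures. Under the same conditions, it is obtained to the same relative accuracy at each value of the parameter.

## References

E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998) 237–260.

L.P. Ammann, Conditional Laplace transforms for Bayesian nonparametric inference in reliability theory, Stochastic Process. Appl. 20 (1985) 197–212.

E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity, SIAM J. Comput. 38 (2008) 551–607.

D.R. Cox, Regression models and life-tables, JRSS B 34 (1972) 187–220.

C. Del Sole, A. Lijoi and I. Prünster, Principled estimation and prediction with competing risks: a Bayesian nonparametric approach, arXiv:2604.26559 (2026).

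I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

R.L. Dykstra and P. Laud, A Bayesian nonparametric approach to reliability, Ann. Statist. 9 (1981) 356–367.

M.-W. Ho, A Bayes method for a monotone hazard rate via S-paths, Ann. Statist. 34 (2006) 820–836.

M.-W. Ho, A Bayes method for a bathtub failure rate via two S-paths, arXiv:0707.2257 (2007).

R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

L.F. James, Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages, Ann. Statist. 33 (2005) 1771–1799.

G. Jongbloed, F. van der Meulen and L. Pang, Nonparametric Bayesian estimation of a concave distribution function with mixed interval censored data, arXiv:1909.00625 (2019).

T. Korhonen, A single-exponential time 2-approximation algorithm for treewidth, Proc. 62nd IEEE Symposium on Foundations of Computer Science (2021) 184–192.

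G. Last and M. Penrose, Lectures on the Poisson Process (Cambridge University Press, 2017).

S.L. Lauritzen and D.J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, JRSS B 50 (1988) 157–224.

*Linear extensions of interval orders: exact counting, a limit theorem and complexity*, arXiv:2612.36748 (2026).

A.Y. Lo and C.-S. Weng, On a class of Bayesian nonparametric estimates: II. Hazard rate estimates, Ann. Inst. Statist. Math. 41 (1989) 227–245.

L. Wang, C.S. McMahan, M.G. Hudgens and Z.P. Qureshi, A flexible, computationally efficient method for fitting the proportional hazards model to interval-censored data, Biometrics 72 (2016) 222–231.

S. Wang and S.G. Walker, A non-homogeneous count process: marginalizing a Poisson driven Cox process, arXiv:2304.06916 (2023).

F. Zaiser, A.S. Murawski and L. Ong, Exact Bayesian inference on discrete models via probability generating functions: a probabilistic programming approach, arXiv:2305.17058 (2023).

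D. Zeng, L. Mao and D.Y. Lin, Maximum likelihood estimation for semiparametric transformation models with interval-censored data, Biometrika 103 (2016) 253–271.

M. Zhou, Nonparametric Bayes estimator of survival functions for doubly/interval censored data, Statist. Sinica 14 (2004) 533–546.
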